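\documentclass[notitlepage,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
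\newcommand{\calX}{\mathcal{X}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{The Generic Convergence Rate of a Monotone Finite State Many Player Game with Binding Rate Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a symmetric $n$-player game on $d\ge2$ states. The players pick their transition rates from an interval $[l,L]\subset(0,\infty)$ at a quadratic cost, and the running and terminal couplings are smooth and strongly monotone. When the bounds on the rates never bind, the value function is known to be within $O(n^{-1})$ of the solution of the master equation. We remove this restriction. For an open and dense set of couplings, the uniform error is $O(n^{-\frac12-\frac1{2d}})$, the solution of the master equation has a $\frac1d$-H\"older gradient, and the central limit theorem for the empirical measure holds with speed $n^{-\frac1{2d}}$. On a nonempty open set of couplings, which contains affine ones, all three exponents are attained at a suitable initial condition. The cause is a mean field equilibrium that has a contact of order $d$ with a constraint.

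\medskip\noindent{\bf Keywords:} Mean field games, master equation, control constraints, rate of convergence, lower bounds, fluctuations.
\end{abstract}

\noindent{\bf AMS Classification:} 91A16, 91A06, 60J27, 60F17, 49N80, 34A36.

\section{Introduction}

We study a continuous-time game among $n$ symmetric players who move between $d$ states over a finite horizon. A player selects its transition rates from an interval $[l,L]$ with $l>0$ and pays a quadratic price for them. It interacts with the others through smooth and strongly monotone running and terminal costs, which we call the couplings. We ask how fast the equilibrium approaches its mean field limit when the bounds $l$ and $L$ are allowed to bind. The answer depends on the number of states. For generic couplings the error in the value function is $O(n^{-\frac12-\frac1{2d}})$, and on an open set of couplings this order is attained.

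Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}. Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL} showed that a smooth solution of the master equation approximates the $n$-player value functions to order $n^{-1}$. Smooth solutions also underlie the central limit theorem of Delarue, Lacker, and Ramanan \cite{DLR} and the sharp propagation of chaos of Arnese and Lacker \cite{AL}. Mou and Zhang \cite{MZ} proved convergence for diffusion games with nonsmooth monotone data. Optimal rates for a nonsmooth limit have been studied mainly in cooperative problems; see Daudin, Delarue, and Jackson \cite{DDJ} and Munoz \cite{Mun}, and see Cecchin \cite{Cec} for the rate $n^{-1/2}$ on a finite state space.

The finite state game was introduced by Gomes, Mohr, and Souza \cite{GMS}. They allow the optimal rates to be merely Lipschitz functions of the value, and they obtain the rate $n^{-1/2}$ on short horizons. Bayraktar and Cohen \cite{BC} and, independently, Cecchin and Pelino \cite{CP} treated arbitrary horizons. Under monotonicity, they proved that the solution $U$ of the master equation has a Lipschitz gradient, that the value function $V^n$ satisfies $V^n-U=O(n^{-1})$, and that the empirical measure obeys a central limit theorem. Both papers ask for a positive lower bound on the rates and, to obtain the regularity of $U$, for a twice differentiable Hamiltonian. These requirements compete, because the Hamiltonian loses its second derivative where a bound starts to bind. The examples in \cite[Section 3]{BC} and \cite[Example 1]{CP} use the control cost of the present paper, with coefficients so large that the bounds are never reached.

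We show how much of the theory of \cite{BC} survives without this largeness condition. Theorems \ref{thm:value} and \ref{thm:clt} give the estimates
\[
V^n-U=O\big(n^{-\frac12-\frac1{2d}}\big),\qquad U(t,\cdot)\in C^{1,1/d},\qquad \calW\big(\sqrt n(\mu^n-\mu),\psi\big)=O\big(n^{-\frac1{2d}}\big),
\]
provided that the MFG equilibria do not linger near the thresholds at which the bounds start to bind. Here $\mu^n$ is the empirical measure, $\mu$ is its limit, $\psi$ is the Gaussian fluctuation process, and $\calW$ is the Wasserstein distance on paths. Theorem \ref{thm:lower} shows that all three exponents are attained if some equilibrium has a single contact, of order $d$, with such a threshold. It also identifies the leading term of $V^n-U$. Theorem \ref{thm:generic} states that the first hypothesis holds for an open and dense set of couplings, and the second for a nonempty open set that contains an affine potential game. This is true for every $d\ge2$, every horizon, and every choice of the parameters of the control cost. Thus the rate $n^{-1}$ cannot be recovered by smoothing or perturbing the couplings. The best generic rate is $n^{-3/4}$ for two states and $n^{-2/3}$ for three. To our knowledge, neither the upper nor the lower bounds were known.

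Two qualifications are in order. The lower bounds occur at particular initial conditions: along an equilibrium that crosses the thresholds transversally, the error is still $O(n^{-1})$ (Remark \ref{rem:transversal}). Also, genericity is needed for the upper bound, since the worst case over all couplings is $n^{-1/2}$ (Propositions \ref{prop:coarse} and \ref{prop:exception}).

The exponent has a simple explanation. The players' incentives fluctuate on the scale $n^{-1/2}$. Within this distance of a threshold, the kink of the optimal rate turns centered fluctuations into a drift of the same size. A contact of order $k$ keeps the equilibrium there for a time $n^{-1/(2k)}$. The pair (time, distribution) has $d$ degrees of freedom, so contacts of order $d$ can persist under perturbation, while higher ones can be removed.

Let us say what the proofs require. Since $V^n-U$ is much larger than the mesh $1/n$, closeness to $U$ gives no uniform Lipschitz bound for $V^n$. We use instead an energy estimate, which comes from keeping a nonnegative term that is discarded in \cite[Section 2.4]{BC}. It allows us to linearize the averaged $n$-player system around one MFG equilibrium. The result is a formula for $V^n-U$ that is accurate to order $n^{-1}$. The monotonicity estimates for the MFG system and its linearization are adapted from \cite{CDLL,BC}. On the geometric side, fractional powers caused by grazing are familiar in piecewise smooth dynamics \cite{dB}, and the count of generic contact orders is classical for smooth vector fields \cite{Vis}. Our vector field is only Lipschitz, only the couplings may be perturbed, and several bounds may switch together. We therefore need a uniform bound on the number of switchings. Bounds of this kind were obtained by Sussmann \cite{Sus} for piecewise analytic fields. We prove the version we need in the appendix.

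Section \ref{sec2} introduces the game and proves the upper and lower bounds under assumptions on the MFG equilibria. Section \ref{sec3} verifies these assumptions.

\subsection{Notation}
Let $[d]=\{1,\dots,d\}$, let $e_1,\dots,e_d$ be the standard basis of $\R^d$, and put $e_{xy}=e_y-e_x$. We write $\calP$ for the probability simplex in $\R^d$, $\calP^n=\{\eta\in\calP:n\eta\in\mathbb Z^d\}$, and $\calM=\{h\in\R^d:\sum_xh_x=0\}$. The derivative $D$ of a function of $\eta\in\calP$ is a linear map on $\calM$. Euclidean and operator norms are denoted by $|\cdot|$. For a function of time, $\|w\|=\sup_t|w(t)|$. Also, $p^+=\max\{p,0\}$. Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They may depend on the data of the game, but never on $n$.

\section{The $n$-player game and the MFG}\label{sec2}

\subsection{The stochastic model}
Fix $d\ge2$, $T>0$, $0<l<L$, and constants $c_y>0$ and $q_y\in(l,L)$ for $y\in[d]$. The state of player $i$ is $X^i(t)\in[d]$. It jumps to $y\ne X^i(t)$ at a rate $a^i_y(t)\in[l,L]$, which the player chooses as a measurable function of time and of the current states of all the players. With $\mu^{n,i}=\frac1{n-1}\sum_{k\ne i}e_{X^k}$, the cost of player $i$ from time $t$ on is
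\[
\E\Big[\int_t^T\Big(\sum_{y\ne X^i(s)}c_y(a^i_y(s)-q_y)^2+f_{X^i(s)}(\mu^{n,i}(s))\Big)ds+g_{X^i(T)}(\mu^{n,i}(T))\Big].
\]
Throughout the paper, the couplings $(f,g)$ belong to the set $\calD$ of pairs of $C^\infty$ maps $\calP\to\R^d$ that are strongly monotone:
\begin{equation}\label{mon}
h\cdot Df(\eta)h>0\quad\text{and}\quad h\cdot Dg(\eta)h>0,\qquad \eta\in\calP,\ h\in\calM\setminus\{0\}.
\end{equation}
We give $\calD$ the $C^\infty$ topology.

\subsection{The HJB equation}
The Hamiltonian $H:\R^d\to\R^d$ is
\[
H_x(u)=\sum_{y\ne x}\ \min_{a\in[l,L]}\big\{c_y(a-q_y)^2+a(u_y-u_x)\big\}.
\]
The minimizer $a_{xy}(u)$ is the projection of $a^0_{xy}(u)=q_y-(u_y-u_x)/(2c_y)$ onto $[l,L]$. Let $Q(u)$ be the transition rate matrix with off-diagonal entries $a_{xy}(u)$. Then $DH=Q$, and $Q$ is bounded and Lipschitz. Put
\[
b(\eta,u)=Q(u)^\top\eta=\sum_{x\ne y}\eta_xa_{xy}(u)e_{xy}\in\calM .
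\]
Let $H^0$ be the quadratic polynomial obtained by minimizing over $a\in\R$ instead. The constraint on $a_{xy}$ adds to $H^0_x$ the quantity
\[
\frac1{4c_y}\Big[\big((u_y-u_x-2c_y(q_y-l))^+\big)^2+\big((u_x-u_y-2c_y(L-q_y))^+\big)^2\Big].
\]
Collecting equal terms, we obtain
\begin{equation}\label{walls}
H(u)=H^0(u)+\frac12\sum_{j\in\calJ}\big(\phi_j(u)^+\big)^2\omega_j,\qquad \phi_j(u)=\nu_j\cdot u-\gamma_j .
\end{equation}
Here $\calJ$ is finite, the affine functions $\phi_j$ are distinct, each $\nu_j$ is a vector $e_{xy}$ with $x\ne y$, $\gamma_j>0$, and $\omega_j\in[0,\infty)^d\setminus\{0\}$. We call the hyperplanes $\{\phi_j=0\}$ the {\it walls}.

Let $N=n-1\ge1$. We regard the value function as a map $V^n:[0,T]\times\calP^N\to\R^d$, whose $x$-th coordinate is the value of a player in state $x$. It solves
\begin{equation}\label{HJB}
-\partial_tV^n_x=\calL^x_tV^n_x+H_x(V^n)+f_x,\qquad V^n(T,\cdot)=g,
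\end{equation}
where, omitting the terms with $\eta_y=0$,
\[
\calL^x_t\varphi(\eta)=\sum_{y\ne z}N\eta_y\,a_{yz}\big(V^n(t,\eta+\tfrac1Ne_{yx})\big)\big[\varphi(\eta+\tfrac1Ne_{yz})-\varphi(\eta)\big].
\]
This is a system of ordinary differential equations with a locally Lipschitz right side of linear growth, so it has a unique solution. In the Markov Nash equilibrium, player $i$ jumps from $x$ to $y$ at rate $a_{xy}(V^n(t,\mu^{n,i}))$; see \cite[Section 2.2]{BC} and \cite[Propositions 1 and 2]{CP}.

\subsection{The master equation and the MFG}
The master equation for $U:[0,T]\times\calP\to\R^d$ is
\begin{equation}\label{ME}
-\partial_tU=DU\,b(\eta,U)+H(U)+f(\eta),\qquad U(T,\cdot)=g .
\end{equation}
Its characteristics solve the forward-backward system
\begin{equation}\label{MFG}
\dot\mu=b(\mu,u),\qquad-\dot u=H(u)+f(\mu),\qquad\mu(t_0)=\eta,\qquad u(T)=g(\mu(T))
\end{equation}
on $[t_0,T]$. We call a solution of \eqref{MFG}, for any $(t_0,\eta)\in[0,T]\times\calP$, an {\it MFG path}. The next lemma is a variant of the sensitivity estimate in \cite[Section 3]{BC}. It does not need the strict concavity of $H$.

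\begin{lemma}\label{lem:lip}
The system \eqref{MFG} has a unique solution, and any two MFG paths on $[t_0,T]$ satisfy
\begin{equation}\label{lip}
\|\mu-\hat\mu\|+\|u-\hat u\|\le C|\mu(t_0)-\hat\mu(t_0)|.
\end{equation}
The function $U(t_0,\eta):=u(t_0)$ is Lipschitz, solves \eqref{ME} almost everywhere, and coincides with any $C^1$ solution of \eqref{ME}. It is jointly continuous in $(t_0,\eta,f,g)$.
\end{lemma}
\begin{proof}
Existence follows from Schauder's theorem, as in \cite[Proposition 4]{GMS}. The strong convexity of the control cost gives
\[
H_x(u)+\big(Q(u)(\hat u-u)\big)_x-H_x(\hat u)\ge\sum_{y\ne x}c_y|a_{xy}(u)-a_{xy}(\hat u)|^2 .
\]
Use this inequality, the one with $u$ and $\hat u$ exchanged, and the monotonicity of $f$. For two MFG paths we get
\[
\frac d{dt}\big[(\mu-\hat\mu)\cdot(u-\hat u)\big]\le-\sum_{x\ne y}(\mu_x+\hat\mu_x)c_y|a_{xy}(u)-a_{xy}(\hat u)|^2\le-c\,|b(\hat\mu,u)-b(\hat\mu,\hat u)|^2 .
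\]
Put $\delta=|\mu(t_0)-\hat\mu(t_0)|$. Since $g$ is monotone, $\int_{t_0}^T|b(\hat\mu,u)-b(\hat\mu,\hat u)|^2dt\le C\delta\|u-\hat u\|$. Gr\"onwall's inequality for the two equations in \eqref{MFG} now gives
\[
\|\mu-\hat\mu\|\le C\delta+C(\delta\|u-\hat u\|)^{1/2},\qquad\|u-\hat u\|\le C\|\mu-\hat\mu\| .
\]
This proves \eqref{lip} and uniqueness. Consequently $u(t)=U(t,\mu(t))$. MFG paths are uniformly bounded and uniformly Lipschitz in time, so $U$ is Lipschitz in both variables. Differentiating $U(t,\mu(t))$ at $t_0$ gives \eqref{ME} at every point where $U$ is differentiable. If $\tilde U$ is a $C^1$ solution and $\dot\mu=b(\mu,\tilde U(t,\mu))$, then $(\mu,\tilde U(t,\mu))$ is an MFG path, so $\tilde U=U$. Finally, if $(t_0,\eta,f,g)$ converges along a sequence, every limit point of the corresponding paths solves the limiting system. Uniqueness gives the continuity.
\end{proof}

Fix an MFG path and write $Q(t)=Q(u(t))$. Define the positive semidefinite matrix
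\[
B(t)=\sum_{x\ne y}\mathbf 1_{\{l\le a^0_{xy}(u(t))\le L\}}\frac{\mu_x(t)}{2c_y}\,e_{xy}e_{xy}^\top .
\]
Let $\theta(s,p)=(s+p)^+-s^+-p\mathbf 1_{\{s>0\}}$ be the error made in linearizing the positive part. It is positively homogeneous and satisfies
\begin{equation}\label{theta}
0\le\theta(s,p)\le|p|\mathbf 1_{\{|s|\le|p|\}},\qquad\theta(s,p)+\theta(s,-p)=(|p|-|s|)^+ .
\end{equation}
Put
\[
\Theta(t,w)=\sum_{j\in\calJ}\theta\big(\phi_j(u(t)),\nu_j\cdot w\big)\,(\omega_j\cdot\mu(t))\,\nu_j\in\calM .
\]
By \eqref{walls}, for $\rho\in\calM$ and $w\in\R^d$,
\begin{equation}\label{expand}
b(\mu+\rho,u+w)-b(\mu,u)=Q^\top\rho-Bw+\Theta(t,w)+O(|\rho||w|).
\end{equation}

\begin{lemma}\label{lem:ric}
The Riccati equation for linear maps $K(t):\calM\to\R^d$,
\[
-\dot K=QK+KQ^\top-KBK+Df(\mu),\qquad K(T)=Dg(\mu(T)),
\]
has a solution on $[t_0,T]$. It is bounded uniformly over all MFG paths, and $h\cdot K(t)h>0$ for $h\in\calM\setminus\{0\}$. Let $R$ solve $\dot R=R(Q-KB)$ with $R(t_0)=I$. If $(\rho,w):[t_0,T]\to\calM\times\R^d$ is absolutely continuous and
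\begin{equation}\label{lin}
\dot\rho=Q^\top\rho-Bw+k_1,\qquad-\dot w=Qw+Df(\mu)\rho+k_2,\qquad w(T)=Dg(\mu(T))\rho(T)+\zeta,
\end{equation}
then
\begin{equation}\label{duhamel}
w(t_0)-K(t_0)\rho(t_0)=R(T)\zeta+\int_{t_0}^TR\,(Kk_1+k_2)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $K$ exists on $[s,T]$. Let $\dot\rho=(Q^\top-BK)\rho$ with $\rho(s)=h\ne0$, and let $w=K\rho$. Then \eqref{lin} holds on $[s,T]$ with $k_1=k_2=\zeta=0$. Differentiating $\rho\cdot w$ gives
\[
h\cdot K(s)h=\rho(T)\cdot Dg(\mu(T))\rho(T)+\int_s^T\big(w\cdot Bw+\rho\cdot Df(\mu)\rho\big)dt,
\]
which is positive by \eqref{mon}. Since $|Bw|^2\le Cw\cdot Bw$, Gr\"onwall's inequality gives $\|\rho\|\le C|h|+C(|h|\,\|w\|)^{1/2}$ and $\|w\|\le C\|\rho\|$. Hence $|K(s)|\le C$, and $K$ cannot blow up. For a general solution of \eqref{lin}, the function $r=w-K\rho$ satisfies $-\dot r=(Q-KB)r+Kk_1+k_2$ and $r(T)=\zeta$. Integrating the derivative of $Rr$ gives \eqref{duhamel}.
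\end{proof}

\subsection{Convergence of the value functions}
Our object of study is the uniform error
\[
\calE_n=\max_{t\in[0,T],\ \eta\in\calP^{n-1}}|V^n(t,\eta)-U(t,\eta)| .
\]
The generator $\calL^x_t$ depends on the state $x$ of the reference player. We compare it with the single generator
\[
\calL_t\varphi(\eta)=\sum_{y\ne z}N\eta_y\,a_{yz}(V^n(t,\eta))\big[\varphi(\eta+\tfrac1Ne_{yz})-\varphi(\eta)\big].
\]
Put $\Gamma(\varphi)(\eta)=\sum_{y\ne z}N\eta_y|\varphi(\eta+\frac1Ne_{yz})-\varphi(\eta)|^2$. Since $a_{yz}$ is Lipschitz,
\begin{equation}\label{shift}
|(\calL^x_t-\calL_t)V^n_x|\le C\,\Gamma(V^n).
\end{equation}
We denote by $\xi^n$ the Markov chain on $\calP^N$ with generator $\calL_t$. The first bound below comes from the usual device of regularizing a Lipschitz solution; compare \cite{MZ}. The second is the energy estimate.

\begin{proposition}\label{prop:coarse}
For every $(f,g)\in\calD$ we have $\calE_n\le Cn^{-1/2}$. Moreover, uniformly in the initial time $t_0$ and the initial state of $\xi^n$,
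\begin{equation}\label{energy}
\E\int_{t_0}^T\Gamma(V^n)(t,\xi^n(t))\,dt\le\frac Cn .
\end{equation}
\end{proposition}
\begin{proof}
Let $\eps=n^{-1/2}$. Take a smooth probability density $\chi$ with compact support in the interior of $\calP$, and put
\[
U^\eps(t,\eta)=\int U(t,(1-\eps)\eta+\eps\eta')\chi(\eta')\,d\eta' .
\]
By Lemma \ref{lem:lip}, $|U^\eps-U|\le C\eps$, $|DU^\eps|\le C$, and $|D^2U^\eps|\le C/\eps$. Averaging \eqref{ME} shows that, for almost every $t$ and all $\eta$,
\[
-\partial_tU^\eps=DU^\eps\,b(\eta,U^\eps)+H(U^\eps)+f+O(\eps).
\]
Let $W=V^n-U^\eps$ and $m(t)=\max_{\eta\in\calP^N}|W(t,\eta)|$. The factors $a_{yz}$ in $\calL^x_t$ differ from $a_{yz}(U^\eps(t,\eta))$ by $O(m(t)+1/n)$. Taylor's formula and $1/(n\eps)=\eps$ therefore give
\[
\calL^x_tU^\eps=DU^\eps\,b(\eta,U^\eps)+O(m(t)+\eps),
\]
and the same holds for $\calL_t$. By \eqref{HJB}, $|(\partial_t+\calL^x_t)W_x|\le C(m(t)+\eps)$. Dynkin's formula for each $\calL^x_t$ yields $m(t)\le C\eps+C\int_t^Tm(s)ds$. Thus $m\le C\eps$, which is the first claim.

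Next, $\Gamma(V^n)\le2\Gamma(W)+C/n$. By \eqref{shift} and the above, $|(\partial_t+\calL_t)W|\le C(\eps+\Gamma(W))$. Since $a_{yz}\ge l$,
\[
(\partial_t+\calL_t)|W|^2\ge2W\cdot(\partial_t+\calL_t)W+l\,\Gamma(W)\ge(l-C\eps)\Gamma(W)-C\eps^2 .
\]
For large $n$, Dynkin's formula gives $\E\int_{t_0}^T\Gamma(W)(t,\xi^n(t))dt\le C\eps^2$, and \eqref{energy} follows. The remaining values of $n$ are covered by enlarging $C$.
\end{proof}

We can now isolate the effect of the walls. For an MFG path and a bounded measurable $w:[t_0,T]\to\R^d$, put
\[
\calI(w)=\int_{t_0}^TR(t)K(t)\Theta(t,w(t))\,dt .
\]

\begin{proposition}\label{prop:formula}
Let $(\mu,u)$ be an MFG path on $[t_0,T]$, and start $\xi^n$ at time $t_0$ from $\eta\in\calP^N$. Put $w^n(t)=V^n(t,\xi^n(t))-u(t)$ and $\delta=|\eta-\mu(t_0)|+n^{-1/2}$. Then
\begin{gather}
\E\|\xi^n-\mu\|^2+\E\|w^n\|^2\le C\delta^2,\label{moment}\\
V^n(t_0,\eta)-u(t_0)-K(t_0)(\eta-\mu(t_0))=\E\,\calI(w^n)+O(\delta^2).\label{formulaV}
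\end{gather}
Similarly, if $(\hat\mu,\hat u)$ is the MFG path from $(t_0,\eta)$ with $\eta\in\calP$, then
\begin{equation}\label{formulaU}
U(t_0,\eta)-u(t_0)-K(t_0)(\eta-\mu(t_0))=\calI(\hat u-u)+O(|\eta-\mu(t_0)|^2).
\end{equation}
The constants do not depend on the path or on $\eta$.
\end{proposition}
\begin{proof}
The drift of $\xi^n$ is $b(\xi^n,V^n(t,\xi^n))=b(\xi^n,U(t,\xi^n))+O(n^{-1/2})$, and its martingale part $M$ satisfies $\E\|M\|^2\le C/n$. Since $U$ is Lipschitz, Gr\"onwall's inequality gives the bound on $\xi^n-\mu$. The bound on $w^n$ follows from $|w^n|\le C|\xi^n-\mu|+\calE_n$.

By Dynkin's formula, \eqref{HJB}, and \eqref{shift},
\[
\frac d{dt}\E\xi^n=\E\,b(\xi^n,u+w^n),\qquad-\frac d{dt}\E[u+w^n]=\E\big[H(u+w^n)+f(\xi^n)\big]+O\big(\E\,\Gamma(V^n)(t,\xi^n)\big),
\]
and $u(T)+w^n(T)=g(\xi^n(T))$. Expand $b$ by \eqref{expand}, and expand $H,f,g$, whose derivatives are Lipschitz, to first order. By \eqref{energy} and \eqref{moment}, the pair $(\E\xi^n-\mu,\E w^n)$ solves \eqref{lin} with
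\[
k_1(t)=\E\,\Theta(t,w^n(t))+O(\delta^2),\qquad\int_{t_0}^T|k_2|\,dt+|\zeta|\le C\delta^2 .
\]
Now \eqref{duhamel} gives \eqref{formulaV}. The same expansion for $(\hat\mu-\mu,\hat u-u)$, with \eqref{lip} in place of \eqref{moment}, gives \eqref{formulaU}.
\end{proof}

The size of $\calI$ depends on the time that the path spends near the walls. In Section \ref{sec3} we show that, for generic couplings, all MFG paths satisfy the following condition with a common constant.

\begin{assumption}\label{ass:sub}
There is $C_0$ such that the MFG path $(\mu,u)$ satisfies
\[
\Leb\{t\in[t_0,T]:|\phi_j(u(t))|\le\eps\}\le C_0\,\eps^{1/d},\qquad j\in\calJ,\ \eps>0 .
\]
\end{assumption}
By \eqref{theta}, this assumption implies
\begin{equation}\label{Thetabound}
\int_{t_0}^T|\Theta(t,w(t))|\,dt\le C\|w\|^{1+1/d}.
\end{equation}

\begin{theorem}\label{thm:value}
(a) If an MFG path satisfies Assumption \ref{ass:sub}, then for $t\in[t_0,T]$,
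\begin{align}
|V^n(t,\eta)-u(t)-K(t)(\eta-\mu(t))|&\le C\big(|\eta-\mu(t)|+n^{-1/2}\big)^{1+1/d},&&\eta\in\calP^{n-1},\label{TV}\\
|U(t,\eta)-u(t)-K(t)(\eta-\mu(t))|&\le C|\eta-\mu(t)|^{1+1/d},&&\eta\in\calP.\label{TU}
\end{align}
In particular, $K(t)=DU(t,\mu(t))$. The constant depends on the path only through $C_0$.

(b) If all MFG paths satisfy Assumption \ref{ass:sub} with a common $C_0$, then
\[
\calE_n\le Cn^{-\frac12-\frac1{2d}} .
\]
Moreover, $U$ is the unique $C^1$ solution of \eqref{ME}, and $|DU(t,\eta)-DU(t,\eta')|\le C|\eta-\eta'|^{1/d}$ for all $t,\eta,\eta'$.
\end{theorem}
\begin{proof}
(a) Apply Proposition \ref{prop:formula} to the restriction of the path to $[t,T]$. Then use \eqref{Thetabound}, together with \eqref{moment} or \eqref{lip}.

(b) For the bound on $\calE_n$, apply \eqref{TV} to the path that starts at $(t,\eta)$. By \eqref{TU}, $U(t,\cdot)$ is differentiable everywhere, with a uniform remainder. Let $\delta=|\eta-\eta'|/2<1$. The first order Taylor polynomials at $\eta$ and $\eta'$ differ by $O(\delta^{1+1/d})$ on the simplex $(1-\delta)\eta+\delta\calP$. Their linear parts therefore differ by $O(\delta^{1/d})$. Also, $DU(t,\eta)(e_x-\eta)$ is a uniform limit of continuous difference quotients, so $DU$ is jointly continuous. By \eqref{ME}, $\partial_tU$ agrees almost everywhere with a continuous function. Hence the Lipschitz function $U$ is $C^1$. Uniqueness is part of Lemma \ref{lem:lip}.
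\end{proof}

\begin{remark}\label{rem:transversal}
{\rm Suppose that each function $t\mapsto\phi_j(u(t))$ has a nonzero derivative at all its zeros. Then the sets in Assumption \ref{ass:sub} have measure $O(\eps)$, and $|\calI(w)|\le C\|w\|^2$. By \eqref{formulaV}, $(V^n-U)(t_0,\eta^n)=O(n^{-1})$ whenever $\eta^n=\mu(t_0)+O(n^{-1})$. So a binding constraint slows the convergence only through tangencies.}
\end{remark}

\subsection{Fluctuations of the empirical measure}
Let $\mu^n=\frac1n\sum_ie_{X^i}$ be the empirical measure in equilibrium. It is a Markov chain on $\calP^n$ that jumps from $\eta$ to $\eta+\frac1ne_{xy}$ at rate $n\eta_xa_{xy}\big(V^n(t,\frac{n\eta-e_x}{n-1})\big)$. Given an MFG path, put $\bar\lambda_{xy}(t)=\mu_x(t)a_{xy}(u(t))$. Define the centered Gaussian process $\psi$ in $\calM$ by
\begin{equation}\label{psi}
\psi(t)=\int_{t_0}^t(Q^\top-BK)\psi\,ds+\Xi(t),\qquad\Xi(t)=\sum_{x\ne y}e_{xy}\int_{t_0}^t\bar\lambda_{xy}^{1/2}\,d\beta_{xy},
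\end{equation}
where the $\beta_{xy}$ are independent standard Brownian motions. When the bounds do not bind, this is the fluctuation equation of \cite[Section 2.5]{BC}. For processes $X,Y$ on $[t_0,T]$, let $\calW(X,Y)$ be the infimum of $\E\|X-Y\|$ over all joint realizations of their laws.

We use the Koml\'os--Major--Tusn\'ady theorem in the form given by Kurtz \cite{Kur}. It provides a unit rate Poisson process $P$ and a standard Brownian motion $\beta$ on one probability space such that
\begin{equation}\label{KMT}
\E\sup_{s\le S}|P(s)-s-\beta(s)|\le C\log(2+S),\qquad S>0 .
\end{equation}

\begin{theorem}\label{thm:clt}
Let an MFG path satisfy Assumption \ref{ass:sub}. Start the game at time $t_0$ from deterministic states with $\mu^n(t_0)=\mu(t_0)+O(n^{-1})$. Then
\[
\calW\big(\sqrt n(\mu^n-\mu),\psi\big)\le Cn^{-\frac1{2d}} .
\]
The same holds with $\xi^n$ in place of $\mu^n$.
\end{theorem}
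\begin{proof}
Let $(\xi,m)$ stand for $(\mu^n,n)$ or $(\xi^n,n-1)$. In both cases $\xi$ jumps by $e_{xy}/m$ at rate $m\lambda_{xy}$, where $\lambda_{xy}=\xi_xa_{xy}(V^n(t,\xi^{(x)}))$ and $\xi^{(x)}=\xi+O(n^{-1})$. Let $M$ be the martingale part of $\xi$. Put $\rho=\xi-\mu$ and $\Delta=\|\rho\|+n^{-1/2}$. The proof of \eqref{moment} gives $\E\Delta^2\le C/n$, and Proposition \ref{prop:coarse} gives $|\lambda_{xy}-\bar\lambda_{xy}|\le C\Delta$.

We first treat the noise. Realize the jumps of type $xy$ as the points $(t,r)$ with $r\le m\lambda_{xy}(t-)$ of a unit Poisson random measure on $[t_0,T]\times(0,\infty)$, using independent measures for different types. Let $\bar M$ be the martingale built from the same measures with $\bar\lambda_{xy}$ in place of $\lambda_{xy}$. By Doob's inequality,
\[
n\,\E\|M-\bar M\|^2\le C\sum_{x\ne y}\E\int_{t_0}^T|\lambda_{xy}-\bar\lambda_{xy}|\,dt\le Cn^{-1/2}.
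\]
The process $m\bar M$ is a sum of the vectors $e_{xy}$ multiplied by independent compensated Poisson processes with the deterministic clocks $m\int_{t_0}^t\bar\lambda_{xy}ds$. By \eqref{KMT}, an extension of the probability space carries a copy of $\Xi$ with
\begin{equation}\label{noise}
\E\|\sqrt nM-\Xi\|\le Cn^{-1/4}.
\end{equation}
Assumption \ref{ass:sub} has not been used so far.

We now treat the drift. By \eqref{TV}, $V^n(t,\xi^{(x)})=u+K\rho+O(\Delta^{1+1/d})$. So the drift of $\xi$ is $b(\mu+\rho,u+K\rho)+O(\Delta^{1+1/d})$, and \eqref{expand} gives
\begin{equation}\label{drift}
d\rho=\big[(Q^\top-BK)\rho+\Theta(t,K\rho)+O(\Delta^{1+1/d})\big]dt+dM .
\end{equation}
Solve \eqref{psi} pathwise with the above $\Xi$. By \eqref{Thetabound} and Gr\"onwall's inequality,
\[
\|\sqrt n\rho-\psi\|\le C\big(n^{-1/2}+\sqrt n\,\Delta^{1+1/d}+\|\sqrt nM-\Xi\|\big).
\]
Take expectations and note that $n^{-1/4}\le n^{-1/(2d)}$.
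\end{proof}

\subsection{Lower bounds}
The estimates above are attained along paths of the following kind.

\begin{assumption}\label{ass:graze}
The MFG path $(\mu,u)$ starts in the interior of $\calP$. There are $j\in\calJ$, $t_*\in(t_0,T)$, and $\kappa\ne0$ such that
\[
\lim_{t\to t_*}\frac{\phi_j(u(t))}{(t-t_*)^d}=\kappa,
\]
and $\phi_i(u(t))\ne0$ for all $(i,t)\in\calJ\times[t_0,T]$ other than $(j,t_*)$.
\end{assumption}
For such a path $|\phi_j(u(t))|\ge c|t-t_*|^d$, so Assumption \ref{ass:sub} holds. Define
\[
c_*=\frac d{d+1}\,\frac{\omega_j\cdot\mu(t_*)}{|\kappa|^{1/d}}\;\E\big|\nu_j\cdot K(t_*)\psi(t_*)\big|^{1+1/d}.
\]
The rates are bounded, so $\mu$ stays in the interior of $\calP$. Hence $\omega_j\cdot\mu(t_*)>0$, and $\psi(t_*)$ is a nondegenerate Gaussian vector in $\calM$. Also, $\nu_j\cdot K(t_*)\nu_j>0$ by Lemma \ref{lem:ric}, and $R(t_*)$ is invertible. Therefore $c_*>0$ and $R(t_*)K(t_*)\nu_j\ne0$.

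\begin{theorem}\label{thm:lower}
Let an MFG path satisfy Assumption \ref{ass:graze}.

(a) If $\eta^n\in\calP^{n-1}$ and $\eta^n=\mu(t_0)+O(n^{-1})$, then
\[
\lim_{n\to\infty}n^{\frac12+\frac1{2d}}\big(V^n(t_0,\eta^n)-U(t_0,\eta^n)\big)=c_*R(t_*)K(t_*)\nu_j\ne0 .
\]

(b) The function $U(t_0,\cdot)$ is not of class $C^{1,\alpha}$ near $\mu(t_0)$ for any $\alpha\in(1/d,1]$.

(c) In the setting of Theorem \ref{thm:clt}, for all large $n$,
\[
\calW\big(\sqrt n(\mu^n-\mu),\psi\big)\ge\sqrt n\,\|\E\mu^n-\mu\|\ge cn^{-\frac1{2d}} .
\]
\end{theorem}
\begin{proof}
Let $\Upsilon(p)=(\omega_j\cdot\mu(t_*))\int_\R\theta(\kappa s^d,p)\,ds\ge0$. By \eqref{theta},
\begin{equation}\label{Ups}
\Upsilon(p)+\Upsilon(-p)=\frac{2d}{d+1}\,\frac{\omega_j\cdot\mu(t_*)}{|\kappa|^{1/d}}\,|p|^{1+1/d}.
\end{equation}
Let $A$ be a continuous matrix-valued function, and let $I\subset[t_0,T]$ be an interval with $t_*$ in its interior. We claim that if $\delta\to0^+$ and $w^\delta/\delta$ converges uniformly to a continuous function $w$, then
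\begin{equation}\label{local}
\delta^{-1-1/d}\int_IA(t)\Theta(t,w^\delta(t))\,dt\longrightarrow\Upsilon(\nu_j\cdot w(t_*))\,A(t_*)\nu_j .
\end{equation}
Indeed, for small $\delta$ only the wall $j$ contributes, and only at times with $|t-t_*|\le C\delta^{1/d}$. Substitute $t=t_*+\delta^{1/d}s$. The functions $\delta^{-1}\theta(\phi_j(u(t)),\nu_j\cdot w^\delta(t))$ are uniformly bounded and converge to $\theta(\kappa s^d,\nu_j\cdot w(t_*))$ for $s\ne0$. Dominated convergence gives \eqref{local}.

Put $r_n=n^{-\frac12-\frac1{2d}}$. Suppose that $w^n$ are processes with $\E\|w^n\|^2\le C/n$ and $\calW(\sqrt nw^n,K\psi)\to0$. Then
\begin{equation}\label{localE}
r_n^{-1}\,\E\int_IA(t)\Theta(t,w^n(t))\,dt\longrightarrow c_*A(t_*)\nu_j .
\end{equation}
To see this, realize all the processes on one space so that $\|\sqrt nw^n-K\psi\|\to0$ in probability. Apply \eqref{local} with $\delta=n^{-1/2}$ along almost surely convergent subsequences. By \eqref{Thetabound}, the normalized integrals are bounded in $L^{2d/(d+1)}$, hence uniformly integrable. Finally, $\E\Upsilon(\nu_j\cdot K(t_*)\psi(t_*))=c_*$ by \eqref{Ups} and the symmetry of $\psi(t_*)$.

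(a) Let $w^n$ be as in Proposition \ref{prop:formula}, with $\eta=\eta^n$. It satisfies the hypotheses of \eqref{localE}, by \eqref{moment}, \eqref{TV}, and Theorem \ref{thm:clt}. By \eqref{formulaV}, $(V^n-U)(t_0,\eta^n)=\E\,\calI(w^n)+O(n^{-1})$. Apply \eqref{localE} with $A=RK$.

(b) Let $\rho$ solve $\dot\rho=(Q^\top-BK)\rho$ with $\rho(t_*)=\pm\nu_j$. By \eqref{Ups}, we can choose the sign so that $\Upsilon(\nu_j\cdot K(t_*)\rho(t_*))>0$. For small $\delta>0$, let $(\hat\mu,\hat u)$ be the MFG path from $(t_0,\mu(t_0)+\delta\rho(t_0))$. By \eqref{lip} and \eqref{TU}, $\hat u-u=K(\hat\mu-\mu)+O(\delta^{1+1/d})$. Then \eqref{expand}, \eqref{Thetabound}, and Gr\"onwall's inequality give $\hat\mu-\mu=\delta\rho+O(\delta^{1+1/d})$. So $(\hat u-u)/\delta\to K\rho$ uniformly. By \eqref{formulaU} and \eqref{local},
\[
\delta^{-1-1/d}\big[U(t_0,\mu(t_0)+\delta\rho(t_0))-U(t_0,\mu(t_0))-\delta\,DU(t_0,\mu(t_0))\rho(t_0)\big]
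\]
has a nonzero limit. For a function of class $C^{1,\alpha}$ with $\alpha>1/d$ the limit would be zero.

(c) The first inequality holds because $\E\psi=0$. With Theorem \ref{thm:clt}, it shows that $\bar\rho=\E\mu^n-\mu$ satisfies $\|\bar\rho\|\le Cr_n$. Integrate \eqref{drift} over $I=[t_*-\tau,t_*+\tau]$ and take expectations. By \eqref{localE}, applied to $w^n=K(\mu^n-\mu)$,
\[
\limsup_{n\to\infty}\big|r_n^{-1}\big(\bar\rho(t_*+\tau)-\bar\rho(t_*-\tau)\big)-c_*\nu_j\big|\le C\tau ,
\]
with $C$ independent of $\tau$. Taking $\tau$ small gives $\|\bar\rho\|\ge cr_n$ for large $n$.
\end{proof}

\begin{remark}
{\rm The estimate in \cite[Section 2.4]{BC} concerns the average of the errors of the $n$ players. Part (a) bounds this average from below as well, since near $\mu(t_0)$ every state is occupied by a positive fraction of the players. There is no conflict with \cite{BC}: by part (b), the regularity of $U$ assumed there fails.}
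\end{remark}

\section{Sufficient conditions for Theorems \ref{thm:value}--\ref{thm:lower}}\label{sec3}

We now verify the two assumptions. The parameters $d\ge2$, $T$, $l$, $L$, $c_y$, and $q_y$ remain arbitrary.

\begin{theorem}\label{thm:generic}
(a) There is an open and dense set $\calG\subset\calD$ such that, for each $(f,g)\in\calG$, all MFG paths satisfy Assumption \ref{ass:sub} with a common constant.

(b) There is a nonempty open set $\calS\subset\calD$ such that, for each $(f,g)\in\calS$, some MFG path satisfies Assumption \ref{ass:graze}. It contains a pair of affine maps with symmetric linear parts.

Consequently, for each pair in the nonempty open set $\calG\cap\calS$ and all large $n$,
\[
cn^{-\frac12-\frac1{2d}}\le\calE_n\le Cn^{-\frac12-\frac1{2d}} .
\]
\end{theorem}

The proof follows two propositions and a lemma. Write $z=(\eta,u)\in\calP\times\R^d$. MFG paths are integral curves of the Lipschitz vector field
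\[
F(z)=\big(b(\eta,u),-H(u)-f(\eta)\big).
\]
For $\sigma\subset\calJ$, define the smooth maps
\[
H^\sigma=H^0+\frac12\sum_{j\in\sigma}\phi_j^2\,\omega_j,\qquad b^\sigma(z)=DH^\sigma(u)^\top\eta,\qquad F^\sigma=(b^\sigma,-H^\sigma-f).
\]
We say that $\sigma$ is {\it compatible} with $z$ if $\phi_j(u)\ge0$ for $j\in\sigma$ and $\phi_j(u)\le0$ for $j\notin\sigma$. In this case $F(z)=F^\sigma(z)$. The successive derivatives of $\phi_j$ along $F^\sigma$ are
\[
\Lambda^{\sigma,j}_0(z)=\phi_j(u),\qquad\Lambda^{\sigma,j}_{r+1}(z)=D\Lambda^{\sigma,j}_r(z)F^\sigma(z).
\]
A point $z$ is {\it degenerate} if $\Lambda^{\sigma,j}_0(z)=\dots=\Lambda^{\sigma,j}_d(z)=0$ for some $j$ and some $\sigma$ compatible with $z$. Let $\calG$ be the set of $(f,g)\in\calD$ for which none of the points $(\eta,U(t,\eta))$, $(t,\eta)\in[0,T]\times\calP$, is degenerate.

\begin{proposition}\label{prop:dense}
The set $\calG$ is open and dense in $\calD$.
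\end{proposition}
\begin{proof}
Degeneracy is a closed condition on $(z,f)$. Since $[0,T]\times\calP$ is compact, the continuity in Lemma \ref{lem:lip} shows that $\calG$ is open.

Fix $(f,g)\in\calD$ and extend $f$ smoothly to the affine hull of $\calP$. Let $\calX$ be the space of $\R^d$-valued polynomials of degree at most $d-1$ on this hull, and let $k=\dim\calX$. For small $(p,v)\in\calX\times\R^d$ the pair $(f+p,g+v)$ lies in $\calD$. We show that it lies in $\calG$ for almost every such $(p,v)$.

Let $Z$ be the set of $(z,p)$ for which $z$ is degenerate for the running coupling $f+p$. We claim that $Z$ is covered by countably many submanifolds of codimension $d+1$. Fix $\sigma$ and $j$, write $\Lambda_r=\Lambda_r^{\sigma,j}$, and let $(z,p)$ be a point at which degeneracy occurs with these indices. By induction, for $r\ge1$,
\[
\Lambda_r=-\nu_j\cdot D^{r-1}(f+p)(\eta)[b^\sigma,\dots,b^\sigma]+\cdots,
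\]
where the omitted terms depend only on $z$ and on the derivatives of $f+p$ at $\eta$ of order less than $r-1$. There are two cases.

Suppose that $h=b^\sigma(z)\ne0$. For $1\le r\le d$, vary $p$ in the direction of the polynomial $\eta'\mapsto(h\cdot(\eta'-\eta))^{r-1}\nu_j$. This leaves $\Lambda_0,\dots,\Lambda_{r-1}$ unchanged at $z$ and changes $\Lambda_r$ at a nonzero rate. Varying $u$ in the direction $\nu_j$ changes $\Lambda_0$. So $(\Lambda_0,\dots,\Lambda_d)$ is a submersion at $(z,p)$.

Suppose that $b^\sigma(z)=0$. Then $(z,p)$ is a zero of the map $(\Lambda_0,b^\sigma,\Lambda_1)$, which takes values in the $(d+1)$-dimensional space $\R\times\calM\times\R$. By compatibility, $DH^\sigma(u)=Q(u)$. This rate matrix is irreducible, so its transpose is invertible on $\calM$. Adding a multiple of $\nu_j$ to $p$ changes only $\Lambda_1$. Varying $\eta$ keeps $\Lambda_0$ fixed and moves $b^\sigma$ in any direction of $\calM$. Varying $u$ changes $\Lambda_0$. So this map is a submersion at $(z,p)$. The claim follows.

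The covering submanifolds have dimension $(2d-1)+k-(d+1)=k+d-2$. For $(z,p)\in Z$ and $s\in[0,T]$, let $(\mu(s),u(s))$ be the integral curve from $z$ of the field $F$ associated with $f+p$. The map
\[
(z,p,s)\longmapsto\big(p,\,u(s)-g(\mu(s))\big)\in\calX\times\R^d
\]
is locally Lipschitz. Its image has Hausdorff dimension at most $k+d-1$, so it is a null set. If $(f+p,g+v)\in\calD\setminus\calG$, then an MFG path for this pair starts at a degenerate point, and its terminal condition puts $(p,v)$ in the image.
\end{proof}

\begin{proposition}\label{prop:sub}
If $(f,g)\in\calG$, then all MFG paths satisfy Assumption \ref{ass:sub} with a common constant.
\end{proposition}
\begin{proof}
All bounds in this proof are uniform over the MFG paths $z=(\mu,u)$. These paths are uniformly Lipschitz and lie in the compact set $\{(\eta,U(t,\eta))\}$, which has no degenerate point. Hence there are $c,\delta_0>0$ such that
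\begin{equation}\label{nondeg}
\sum_{r=0}^d|\Lambda^{\sigma,j}_r(z(t))|\ge c\quad\text{for all $j$, if $\sigma$ is compatible with $z(s)$ and $|t-s|\le\delta_0$.}
\end{equation}

We first bound the number of times at which the path meets a wall. Let $I$ be an open interval of length at most $\delta_0$, and let $J\subset\calJ$ contain all the walls met during $I$. We show by induction on $|J|$ that the number of meeting times in $I$ is bounded. This is trivial if $J$ is empty. Otherwise, choose $\sigma$ compatible with $z(s)$ for some $s\in I$, and put
\[
y_r(t)=\big(\Lambda^{\sigma,j}_r(z(t))\big)_{j\in J},\qquad0\le r\le d .
\]
For $j\notin J$, the sign of $\phi_j(u)$ is constant on $I$ and agrees with $\sigma$. So \eqref{walls} gives $|F(z)-F^\sigma(z)|\le C|y_0|$ on $I$, and therefore $|\dot y_r-y_{r+1}|\le C|y_0|$ for $r<d$. By \eqref{nondeg}, Lemma \ref{lem:tech} applies. It cuts $I$ into a bounded number of open intervals, on each of which one of the walls in $J$ is not met. The induction hypothesis applies to each of them.

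Thus $[t_0,T]$ splits into a bounded number of intervals on each of which $z$ is an integral curve of one compatible $F^\sigma$. On such an interval $\varphi(t)=\phi_j(u(t))$ is smooth, and $\varphi^{(r)}=\Lambda^{\sigma,j}_r(z)$. These derivatives are bounded for $r\le d+1$. By \eqref{nondeg}, a further bounded subdivision gives intervals on each of which $|\varphi^{(r)}|\ge c'>0$ for a single $r\le d$. If $r=0$, the set $\{|\varphi|\le\eps\}$ is empty for $\eps<c'$. If $r\ge1$, we use the classical sublevel set estimate \cite[Section 2]{CCW}: on an interval where $|\varphi^{(r)}|\ge c'$, one has $\Leb\{|\varphi|\le\eps\}\le C_r(\eps/c')^{1/r}$. This proves the required bound for $\eps<\min\{c',1\}$. For larger $\eps$ it is trivial.
\end{proof}

We turn to the construction for part (b). Choose $j\in\calJ$ with the smallest $\gamma_j$, and put $\bar u=\gamma_j\nu_j/2$. Then $\phi_j(\bar u)=0$. For $i\ne j$ we have $\phi_i(\bar u)<0$, because either $\nu_i\cdot\nu_j\le1$, or $\nu_i=\nu_j$ and $\gamma_i>\gamma_j$. Let $\bar\eta$ be the invariant distribution of $\bar Q=Q(\bar u)$. It lies in the interior of $\calP$. From now on we write $\phi,\nu,\omega$ for $\phi_j,\nu_j,\omega_j$, and $\Lambda_r$ for $\Lambda^{\emptyset,j}_r$.

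\begin{lemma}\label{lem:contact}
There are an affine map $f$ whose linear part is symmetric and positive definite on $\calM$, a symmetric positive definite map $G:\calM\to\calM$, and a point $z_*=(\eta_*,u_*)$ such that:

(i) $\eta_*$ is in the interior of $\calP$, and $\phi_i(u_*)<0$ for $i\ne j$;

(ii) $\Lambda_0(z_*)=\dots=\Lambda_{d-1}(z_*)=0$ and $\Lambda_d(z_*)\ne0$;

(iii) the linear forms $h\mapsto D\Lambda_r(z_*)(h,Gh)$, $0\le r\le d-2$, are linearly independent on $\calM$.
\end{lemma}
\begin{proof}
If $d=2$, take $u_*=\bar u$, any interior point $\eta_*\ne\bar\eta$, $f(\eta)=\eta-\eta_*-H(\bar u)$, and $G=I$. The second component of $F^\emptyset(z_*)$ vanishes. Hence $\Lambda_1(z_*)=0$ and $\Lambda_2(z_*)=-\nu\cdot b(z_*)$. The latter is nonzero, since $b(z_*)$ is a nonzero element of $\calM=\R\nu$. The form in (iii) is $h\mapsto\nu\cdot h$.

Let $d\ge3$. We look for the contact near a rest point on the wall. The matrix $\bar B=\sum_{x\ne y}\frac{\bar\eta_x}{2c_y}e_{xy}e_{xy}^\top$ is positive definite on $\calM$. Choose a basis $w_1,\dots,w_{d-1}$ of $\calM$ that is orthonormal for the scalar product $w\cdot\bar Bw'$ and satisfies $\nu\cdot w_k\ne0$ for every $k$. For $\lambda>0$, put
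\[
G_0=\sum_{k=1}^{d-1}k\,w_kw_k^\top,\quad A=\sum_{k=1}^{d-1}k^2w_kw_k^\top,\quad G=\lambda G_0,\quad f(\eta)=\lambda^2A(\eta-\bar\eta)-H(\bar u).
\]
Then $F^\emptyset$ vanishes at $\bar z=(\bar\eta,\bar u)$, and its derivative there is
\[
\calA_\lambda(\rho,w)=(\bar Q^\top\rho-\bar Bw,\,-\bar Qw-\lambda^2A\rho).
\]
So $\Lambda_r(\bar z)=0$ and $D\Lambda_r(\bar z)=\pi\calA_\lambda^r$ for all $r$, where $\pi(\rho,w)=\nu\cdot w$. Let $S_\lambda(\rho,w)=(\rho,\lambda w)$ and $\calA(\rho,w)=(-\bar Bw,-A\rho)$. As $\lambda\to\infty$ we have $\lambda^{-1}S_\lambda^{-1}\calA_\lambda S_\lambda\to\calA$, and therefore
\begin{equation}\label{scaling}
\lambda^{-r-1}D\Lambda_r(\bar z)S_\lambda\longrightarrow\pi\calA^r .
\end{equation}
The vectors $(\bar Bw_k,\pm kw_k)$ are eigenvectors of $\calA$ with the $2d-2$ distinct eigenvalues $\mp k$, and $\pi$ vanishes on none of them. Those with the plus sign span the graph of $G_0$. By the Vandermonde determinant, the forms $\pi\calA^r$ with $0\le r\le2d-3$ are linearly independent, and those with $r\le d-2$ remain independent on the graph of $G_0$.

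Note that $d\le2d-3$ and that $S_\lambda$ maps the graph of $G_0$ onto that of $G$. By \eqref{scaling}, we can fix $\lambda$ so large that $(\Lambda_0,\dots,\Lambda_d)$ is a submersion at $\bar z$ and (iii) holds at $\bar z$. This submersion vanishes at $\bar z$, so there are points $z_*$ arbitrarily close to $\bar z$ that satisfy (ii). If $z_*$ is close enough, (i) and (iii) hold too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Part (a) follows from Propositions \ref{prop:dense} and \ref{prop:sub}. The last assertion follows from (a), (b), and Theorems \ref{thm:value} and \ref{thm:lower}. It remains to prove (b).

{\bf The open set.} Take $f$, $G$, and $z_*$ from Lemma \ref{lem:contact}, and write $F(z_*)=F^\emptyset(z_*)=(F_1,F_2)$. For a small $\eps\in(0,T/2)$, put
\[
g(\eta)=u_*+\eps F_2+G(\eta-\eta_*-\eps F_1).
\]
Then $(f,g)\in\calD$. Let $\calS$ be the set of pairs in $\calD$ whose $C^d$ distance from $(f,g)$ is less than $\eps^2$. Fix $(\tilde f,\tilde g)\in\calS$, and let $\tilde F$ and $\tilde\Lambda_r$ be the associated objects. Near $z_*$ we have $\tilde F=F+O(\eps^2)$, and $\tilde\Lambda_r=\Lambda_r+O(\eps^2)$ in $C^1$ for $r\le d$. In this proof the constants do not depend on $\eps$ or on $(\tilde f,\tilde g)$.

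{\bf Existence of a contact.} Let $t_0=T-2\eps$, and let $(\tau,h)$ range over the closed ball of radius $1/2$ in $\R\times\calM$. Let $z^h$ be the integral curve of $\tilde F$ on $[t_0,T]$ with
\[
z^h(T)=(\eta^h,\tilde g(\eta^h)),\qquad\eta^h=\eta_*+\eps F_1+\eps h .
\]
It stays within $O(\eps)$ of $z_*$. For small $\eps$ it is therefore an MFG path that starts in the interior of $\calP$ and meets no wall other than $j$. Moreover,
\[
z^h(T-\eps+\eps\tau)=z_*+\eps\big[\tau F(z_*)+(h,Gh)\big]+O(\eps^2).
\]
Hence the continuous map $\Psi(\tau,h)=\eps^{-1}\big(\tilde\Lambda_r(z^h(T-\eps+\eps\tau))\big)_{0\le r\le d-1}$ equals $\calT(\tau,h)+O(\eps)$, where
\[
\calT(\tau,h)=\big(\tau\Lambda_{r+1}(z_*)+D\Lambda_r(z_*)(h,Gh)\big)_{0\le r\le d-1}.
\]
The linear map $\calT:\R\times\calM\to\R^d$ is invertible. Indeed, if $\calT(\tau,h)=0$, the coordinates $r\le d-2$ give $h=0$ by (ii) and (iii), and the last coordinate then gives $\tau=0$. For small $\eps$, the map $\mathrm{id}-\calT^{-1}\Psi$ sends the ball into itself. By Brouwer's theorem, $\Psi$ has a zero $(\tau,h)$. Put $t_*=T-\eps+\eps\tau\in(t_0,T)$.

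{\bf Order of the contact.} Let $y_r(t)=\tilde\Lambda_r(z^h(t))$. Along the path, $\tilde F-\tilde F^\emptyset=O(|y_0|)$. Thus $\dot y_r=y_{r+1}+O(|y_0|)$ and $y_r(t_*)=0$ for $r<d$. Also, $y_d(t)=y_d(t_*)+O(|t-t_*|)$ and $y_d(t_*)=\Lambda_d(z_*)+O(\eps)$. Put $\kappa=y_d(t_*)/d!$, which is bounded away from zero for small $\eps$. Integrating $d$ times gives
\[
y_0(t)=\kappa(t-t_*)^d+O(|t-t_*|^{d+1})+O\big(|t-t_*|\max|y_0|\big),
\]
where the maximum is over the interval between $t_*$ and $t$. Since $|t-t_*|\le2\eps$, this maximum is $O(|t-t_*|^d)$ for small $\eps$. Therefore $y_0(t)=\kappa(t-t_*)^d(1+O(|t-t_*|))$ on $[t_0,T]$. For small $\eps$ the only zero of $y_0$ is $t_*$, and Assumption \ref{ass:graze} holds.
\end{proof}

We close by showing that the bound on $\calE_n$ does not extend from $\calG$ to all of $\calD$. If an MFG path rests on a wall, the bound of Proposition \ref{prop:coarse} can be attained.

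\begin{proposition}\label{prop:exception}
If $f(\eta)=\eta-\bar\eta-H(\bar u)$ and $g(\eta)=\eta-\bar\eta+\bar u$, then $\liminf_n\sqrt n\,\calE_n>0$.
\end{proposition}
\begin{proof}
Suppose that $\calE_n=o(n^{-1/2})$ along a subsequence. Let $t_0=T-\tau$ with $\tau$ small. The constant $(\bar\eta,\bar u)$ is an MFG path on $[t_0,T]$. Along it,
\[
\Theta(t,w)=(\omega\cdot\bar\eta)(\nu\cdot w)^+\nu+O(|w|^2),\qquad\nu\cdot R(t)K(t)\nu=2+O(\tau)\ge1 .
\]
Start $\xi^n$ within $O(n^{-1})$ of $\bar\eta$. The scalar product of \eqref{formulaV} with $\nu$ gives
\begin{equation}\label{small}
\int_{t_0}^T\E(\nu\cdot w^n(t))^+dt=o(n^{-1/2}).
\end{equation}
Since $F(\bar\eta,\bar u)=0$, estimate \eqref{lip} and the terminal condition give $U(t,\eta)-\bar u=\eta-\bar\eta+O(\tau|\eta-\bar\eta|)$ for $t\ge t_0$. The drift of $\xi^n$ is $O(|\xi^n-\bar\eta|+\calE_n)$. By Gr\"onwall's inequality, its martingale part $M$ satisfies
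\[
\|w^n-M\|\le C\tau\|M\|+o(n^{-1/2}).
\]
Also, $\E\|M\|\le C\sqrt{\tau/n}$. In \eqref{noise}, the process $\Xi$ is now a nondegenerate Brownian motion in $\calM$. So the left side of \eqref{small} is at least $(c\tau^{3/2}-C\tau^{5/2}-o(1))n^{-1/2}$, with $c,C$ independent of $\tau$. For small $\tau$ this contradicts \eqref{small}.
\end{proof}

\appendix
\section{Technical lemma}

The following lemma replaces Rolle's theorem when several walls are met. The idea of controlling the rotation of a vector function by that of its derivative appears in Khovanskii and Yakovenko \cite{KY}.

\begin{lemma}\label{lem:tech}
For integers $k,p\ge1$ and $C_1\ge1$ there is a number $N_0$ with the following property. Let $I$ be an open interval of length at most $C_1$, let $y_0,\dots,y_k:I\to\R^p$ be $C^1$ functions, and put $Y_r=(y_0,\dots,y_r)$. Suppose that, on $I$,
\[
|\dot y_r-y_{r+1}|\le C_1|y_0|\quad(0\le r<k),\qquad|\dot Y_k|\le C_1,\qquad|Y_k|\ge1/C_1 .
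\]
Then one can remove at most $N_0$ points from $I$ so that, on each remaining interval, some coordinate of $y_0$ has no zero.
\end{lemma}
\begin{proof}
We prove the following statement by downward induction on $r$. For every $\eps>0$, one can remove a number of points, bounded in terms of $\eps,k,p,C_1$, so that on each remaining interval $Y_r\ne0$ and the range of $Y_r/|Y_r|$ has diameter at most $\eps$. The case $r=0$ with $\eps<p^{-1/2}$ gives the lemma, since a unit vector in $\R^p$ has a coordinate of modulus at least $p^{-1/2}$.

The statement holds for $r=k$, because $Y_k/|Y_k|$ is $C_1^2$-Lipschitz. Assume it for some $r\ge1$, and put $X=Y_{r-1}$. Then
\[
|\dot X-(0,\dots,0,y_r)|\le C|X|,
\]
where $C$ depends only on $k$ and $C_1$. Apply the induction hypothesis with a small $\delta$ in place of $\eps$, and consider one of the resulting intervals.

Suppose first that $|X|\ge\delta|Y_r|$ throughout this interval. Then $X\ne0$ and $|\dot X|\le(C+1/\delta)|X|$. So $X/|X|$ is $(C+1/\delta)$-Lipschitz, and a bounded subdivision suffices.

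Otherwise $|X|<\delta|Y_r|$ at some time $t_1$, and hence $|X|\le2\delta|Y_r|$ throughout. With the unit vector $v=(0,\dots,0,y_r(t_1)/|y_r(t_1)|)$, we get
\[
\big|\dot X-|Y_r|v\big|\le C\delta|Y_r| .
\]
For small $\delta$, the coordinate $s=v\cdot X$ is strictly increasing, and the orthogonal component $X-sv$ is a $C\delta$-Lipschitz function of $s$. Extend this function to all $s\in\R$ by its limits at the endpoints, and let $h\perp v$ be its value at $s=0$. Then
\[
|X-(sv+h)|\le C\delta|s|\le C\delta|sv+h| .
\]
So, for $s\ne0$, the vector $X$ is nonzero and its direction is within $C\delta$ of the direction of $sv+h$. If $h\ne0$, the latter moves monotonically along a half circle. If $h=0$, it is constant on each side of $s=0$. Choose $\delta$ to be a small multiple of $\min\{\eps,1\}$. Then removing at most $C(1+1/\eps)$ further points from the interval completes the induction.
\end{proof}

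\end{document}
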